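# Lossless Gradient Enclosures for ReLU Networks: A Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Validated robustness analysis encloses the Clarke-gradient of a function over finitely many input boxes. A family of enclosures is called *lossless* if, whenever a Lipschitz function satisfies such enclosures over finitely many rational boxes, some ReLU network satisfies them too. Hyperboxes are known to be lossless. Here, all lossless families of polytopes with prescribed rational facet normals, including the coordinate directions, are determined. In dimension three or more, up to rescaling, they are the subfamilies of products of two types: octagons, and hyperboxes cut in one diagonal direction. In the plane there is exactly one further case. Every other family has satisfiable enclosures which force infinitely many oscillations along a line. Hyperboxes are also shown to remain lossless when local $\ell_\infty$ Lipschitz constants are recorded with them.

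**Keywords:** neural network, robustness, Clarke-gradient, abstract domain, Lipschitz constant

**MSC classes:** 49J52, 41A29, 68Q55, 68T07

## 1 Introduction

Many local requirements on a regressor are statements about its gradient. Examples include monotonicity in a feature, bounded sensitivity to a perturbation, and dominance of one feature over another. In the framework of Zhou, Shaikh, Li and Farjudian [14], such a statement consists of an input box and a convex set which encloses the Clarke-gradient over that box. They use hyperboxes as enclosures, and regard the choice among hyperboxes, zonotopes and polytopes as a trade-off between efficiency and accuracy.

The choice has another consequence. Suppose that enclosures have been established for a Lipschitz function, and that the function is to be replaced by a ReLU network. If we may shrink the boxes and enlarge the enclosures slightly, then smoothing and fine interpolation produce a suitable network. This weakens every certificate, and it may destroy monotonicity and invariance altogether. We therefore ask:

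> For which shapes of enclosure can every Lipschitz function be replaced by a ReLU network without weakening any of its enclosures?

We answer this question for *templates*, that is, families of polytopes whose facet normals come from a fixed finite set.

### 1.1 Related work

The closest result is due to Edalat, Lieutier and Pattinson [7]. For hyperbox-valued derivative information, they show that consistency is decidable by linear programming and has piecewise linear witnesses. In our terms, hyperboxes are lossless. Edalat [6] obtains piecewise linear witnesses for one convex enclosure over a single triangle or convex quadrilateral. Neumayer et al. [12] study piecewise linear interpolation under one global Lipschitz bound. Baader et al. [3] prove universal approximation with interval certificates, for values rather than gradients. We are not aware of an earlier classification of the shapes for which piecewise linear witnesses exist.

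Templates [13] and octagons [11] come from abstract interpretation. Several of our tools are also borrowed:

- Lemma 3.1 uses the classical integrality of difference constraints and half-integrality of bidirected flows (see [8]).
- The use of a well-quasi-order on cost vectors in Theorem 3.2 follows the analysis of priced timed automata [4].
- Section 4 transports a real parameter along piecewise constant flows, as in [2]. Its doubling sequences are in the spirit of [9].

### 1.2 Contributions

**Classification:** We determine all lossless templates in every dimension (Theorem 4.6). For $n\ge3$, the coordinates must split into independent blocks. After rescaling, the non-axis normals of each block must either all have the form $\pm e_i\pm e_j$, or be $\pm(1,\dots,1)$.

**Synthesis:** For these templates, one set of hidden layers serves all Lipschitz functions over a given family of boxes. Satisfiability of enclosures is decided by a linear program (Corollary 3.3).

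**Obstruction:** For every template which is not lossless, there are satisfiable enclosures that no ReLU network meets, whatever its depth and width (Lemma 4.2).

**Lipschitz constants:** The two kinds of information used in [14], hyperbox enclosures and local $\ell_\infty$ Lipschitz constants, are preserved together by an explicit interpolation formula (Theorem 3.5).

### 1.3 Structure of the paper

Section 2 fixes the definitions. Section 3 constructs the networks. Section 4 constructs the obstructions and completes the classification. Section 5 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Boxes and Networks

A *box* in $\mathbb R^n$ is a product of non-degenerate compact intervals with rational end-points. A *piecewise affine* function is continuous and has finitely many polyhedral pieces.

**Proposition 2.1** ([1, Theorem 2.1]). *A function $\mathbb R^n\to\mathbb R$ is computed by a ReLU network iff it is piecewise affine.*

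A piecewise affine function on a box extends to $\mathbb R^n$ by composition with the nearest-point map. Hence it suffices to construct our networks on a box.

### 2.2 Template Enclosures

For a Lipschitz function $f:\mathbb R^n\to\mathbb R$, a box $X$ and a vector $v\neq0$, let

$$c_f(X,v):=\sup\Big\{\frac{f(x+tv)-f(x)}{t}\ \Big|\ t>0,\ x\in X,\ x+tv\in X\Big\}.$$

This is also the supremum of $\langle p,v\rangle$ over $p\in\partial f(x)$ and $x$ in the interior $X^\circ$. Here $\partial f$ is the Clarke-gradient, which equals the domain-theoretic $L$-derivative [5].

**Definition 2.2** (Template, Enclosure). A *template* is a finite set $D=-D$ of non-zero rational vectors containing $e_1,\dots,e_n$. Positive multiples of a vector are identified with it. The *enclosure* of $f$ over $X$ is

$$E_D(f,X):=\{p\in\mathbb R^n\mid \forall v\in D:\ \langle p,v\rangle\le c_f(X,v)\}.$$

Note that $E_D(g,X)\subseteq E_D(f,X)$ iff $c_g(X,v)\le c_f(X,v)$ for all $v\in D$.

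**Definition 2.3** (Lossless). A template $D$ is *lossless* if, for every Lipschitz $f$ and every finite set $\mathcal X$ of boxes, some ReLU network $N$ satisfies

$$\forall X\in\mathcal X:\quad E_D(N,X)\subseteq E_D(f,X).\tag{1}$$

Otherwise, $D$ is *lossy*.

In the language of [7, 14], consider a finite intersection of single-step ties $\delta(X^\circ,b)$, where each polytope $b$ is cut out by normals from $D$. Losslessness says that every such intersection which contains a Lipschitz function on $\mathbb R^n$ also contains a ReLU network.

Join two coordinates $i$ and $j$ if $v_iv_j\ne0$ for some $v\in D$. The connected components of this graph are the *blocks* of $D$. A *rescaling* of $D$ is its image under an invertible rational diagonal matrix. Such a matrix maps boxes to boxes, so rescaling preserves losslessness.

**Definition 2.4** (Standard). Consider the non-axis vectors of $D$ supported in a block $B$.

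- The block is *octagonal* if they all have the form $\pm e_i\pm e_j$.
- The block is *diagonal* if they are $\pm\mathbf 1_B$, where $\mathbf 1_B:=\sum_{i\in B}e_i$.

A template is *standard* if, after some rescaling, every block is octagonal or diagonal.

**Example 2.5.** Hyperboxes and octagons are standard, and so is any template with just one pair $\pm v$ of non-axis vectors. The template in $\mathbb R^3$ with non-axis vectors $\pm(1,1,0)$ and $\pm(1,1,1)$ is not.

## 3 Lossless Templates

Throughout this section, we add to $\mathcal X$ a box $\Omega$ containing all the others. We then dilate space so that all boxes have integer corners. A *cell* is a unit cube of the integer grid inside $\Omega$.

Each network constructed below agrees with $f$ on $\mathbb Z^n\cap\Omega$. The grid may be taken arbitrarily fine in the original coordinates, and (1) bounds the partial derivatives of $N$ on $\Omega$. Thus $N$ can also be made to interpolate $f$ at any finite set of rational points, and to approximate $f$ uniformly on $\Omega$.

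### 3.1 Standard Templates

**Lemma 3.1** (Half-integrality). *Assume that every block of $D$ is octagonal or diagonal, and fix $v^1,\dots,v^m\in D$. Let $P$ be the polytope of sequences $(x_0,\dots,x_m)$ in $\mathbb R^n$ such that:*

- *$x_k-x_{k-1}=t_kv^k$ for some $t_k\ge0$;*
- *each coordinate $x_{k,i}$ lies in a prescribed compact interval with integer end-points.*

*Then all coordinates of the vertices of $P$ lie in $\frac12\mathbb Z$.*

*Proof.* Each $v^k$ is supported in one block, so $P$ is a product over the blocks. We may therefore treat one block, omitting the steps which belong to the others.

*Octagonal block.* Regard the $t_k$ as additional variables. In the system

$$x_{k,i}-x_{k-1,i}-t_kv^k_i=0,$$

each variable occurs in at most two equations, with coefficients $\pm1$. At a vertex, the variables which are not at a bound are determined by a non-singular square subsystem with integer right-hand side.

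View the rows of this subsystem as nodes, and its columns as edges or half-edges. Each connected component is square, so it is a tree with one additional edge or half-edge. Expansion along leaves reduces its determinant to that of a single entry or a cycle. The determinant is therefore $\pm1$ or $\pm2$, and Cramer's rule applies to each component.

*Diagonal block.* Let $T_0=0$. Let $T_k-T_{k-1}=\pm t_k$ if $v^k=\pm\mathbf 1_B$, and $T_k=T_{k-1}$ otherwise. Put $y_{k,i}:=T_k-x_{k,i}$. A diagonal step changes only $T$, and an axis step changes only one coordinate of $y$. In the variables $(T,y)$, every constraint other than $T_0=0$ is an integer bound on a difference of two variables. Such a polytope has integer vertices. ∎

**Theorem 3.2.** *Every standard template is lossless.*

*Proof.* Rescale so that Lemma 3.1 applies, and let $\Lambda:=\frac12\mathbb Z^n\cap\Omega$. Call a pair of functions $\varphi:\Lambda\to\mathbb R$ and $c:\mathcal X\times D\to\mathbb R$ a *table* if

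$$\varphi(x+tv)-\varphi(x)\le t\,c(X,v)\tag{2}$$

whenever $X\in\mathcal X$, $v\in D$, $t>0$ and $x,x+tv\in\Lambda\cap X$. These are finitely many inequalities, and $(f|_\Lambda,c_f)$ is a table. For every table, we construct a piecewise affine $N$ such that

$$c_N\le c\ \text{ on }\mathcal X\times D,\qquad N=\varphi\ \text{ on }\mathbb Z^n\cap\Omega.\tag{3}$$

A *route* $\omega$ consists of a point $z\in\mathbb Z^n\cap\Omega$ and a finite, possibly empty, sequence of pairs $(X_k,v^k)\in\mathcal X\times D$. A *path* along $\omega$ is a sequence

$$x_0=z,\qquad x_k=x_{k-1}+t_kv^k,\qquad t_k\ge0,\qquad x_{k-1},x_k\in X_k.$$

Its *cost* is $\varphi(z)+\sum_kt_k\,c(X_k,v^k)$. Let $N(x)$ be the infimum of the costs of all paths ending at $x$, along all routes. Axis steps in $\Omega$ show that such paths exist for every $x\in\Omega$.

The paths along $\omega$ form a polytope as in Lemma 3.1, so its vertices are paths through points of $\Lambda$. For $h\in\Lambda$, let $a_\omega(h)$ be the least cost of a vertex which ends at $h$, or $+\infty$ if there is none. Cost and end-point are affine functions on the polytope. Hence the least cost of reaching $x$ along $\omega$ is

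$$\Phi_\omega(x)=\min\Big\{\sum_{h\in\Lambda}\theta_h\,a_\omega(h)\ \Big|\ \theta\ge0,\ \sum_h\theta_h=1,\ \sum_h\theta_hh=x\Big\},$$

where $0\cdot\infty=0$. This is a polyhedral convex function, and it is monotone in the vector $a_\omega$.

Each finite value $a_\omega(h)-\varphi(h)$ is a sum of slacks of the inequalities (2), with repetitions. There are finitely many slacks, all non-negative, so only finitely many such sums lie below any given bound. Thus each coordinate of $a_\omega$ ranges over a well-ordered set.

Dickson's lemma states that every subset of a finite product of well-ordered sets has finitely many minimal elements, and that each of its elements lies above one of them. It provides routes $\omega_1,\dots,\omega_r$ with

$$N=\min(\Phi_{\omega_1},\dots,\Phi_{\omega_r}).\tag{4}$$

In particular, $N$ is finite.

Appending a step to a path gives $N(x+tv)\le N(x)+t\,c(X,v)$ for $x,x+tv\in X$. This is the first part of (3). Taking $X=\Omega$ and $v=\pm e_i$ shows that $N$ is continuous, so it is piecewise affine by (4).

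Finally, let $z\in\mathbb Z^n\cap\Omega$. The empty route gives $N(z)\le\varphi(z)$. The paths along a fixed route which end at $z$ again form a polytope as in Lemma 3.1. By (2), each of its vertices costs at least $\varphi(z)$. Hence $N(z)=\varphi(z)$. ∎

**Corollary 3.3** (Synthesis). *Let $D$ be standard, and let $\mathcal X$ be a finite set of boxes.*

*(i) There are ReLU networks $N_1,\dots,N_r$ such that, for every Lipschitz $f$, some non-negative combination of them satisfies (1).*

*(ii) Given rational bounds $c(X,v)$, linear programming decides whether some Lipschitz function, or equivalently some ReLU network, meets them.*

*Proof.* The tables form a polyhedral cone, which is finitely generated. Take a network satisfying (3) for each generator. Since (3) is preserved by non-negative combinations, (i) follows.

For (ii), the bounds can be met iff they can be completed to a table. The unknowns are $\varphi$ and the bounds on the added box $\Omega$. ∎

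### 3.2 A Further Case in the Plane

Call a template in $\mathbb R^2$ *one-sided* if its non-axis vectors all have slopes of the same sign.

**Theorem 3.4.** *Every one-sided template is lossless.*

*Proof.* After a reflection, every $v\in D$ is coordinatewise non-negative or coordinatewise non-positive. For a cell $Q$, let

$$h_Q(w):=\max\{\langle p,w\rangle\mid p\in E_D(f,Q)\}.$$

This function is subadditive, and it is linear on each sector between adjacent directions of $D$. Moreover, $f(y)-f(x)\le h_Q(y-x)$ for $x,y\in Q$.

In this proof, a *path* consists of points $x_0,\dots,x_m$, with $x_0\in\mathbb Z^2\cap\Omega$, and cells $Q_k$ containing $x_{k-1}$ and $x_k$. Its cost is

$$f(x_0)+\sum_kh_{Q_k}(x_k-x_{k-1}),$$

which is at least $f(x_m)$. Let $N(x)$ be the infimum of the costs of paths ending at $x$. Then $N=f$ at integer points, and $N(y)-N(x)\le h_Q(y-x)$ on each cell $Q$. Each box is a union of cells, so (1) holds.

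For a fixed starting point and a fixed sequence of cells, the least cost is a polyhedral convex function of $x$. It therefore suffices to bound the number of segments needed.

Call a segment *rigid* if it is parallel to a vector of $D$ and is not contained in a grid line. Fix $x$, and take any bound on the number of segments which allows $x$ to be reached. Among the cheapest paths to $x$ within this bound, choose one with the fewest segments. Subject to this, choose one with the most rigid segments.

No segment has length zero. No intermediate point is an integer point, since the path could start there instead. Consecutive cells differ, by subadditivity. Hence each intermediate point lies in the relative interior of the edge shared by two consecutive cells.

Suppose that two non-rigid segments have only rigid segments between them. Slide the intervening points along their edges, keeping the directions of the rigid segments fixed. This is a one-parameter affine motion. Each of the two non-rigid segments either points into an open sector or moves within a grid line. So the cost is locally affine in the parameter, and by optimality it is constant.

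Continue the motion until a point reaches an integer point, a segment shrinks to length zero, or one of the two segments becomes rigid. Each outcome contradicts the choice of the path. Thus at most one segment is non-rigid.

Two consecutive rigid segments cross their common edge in the same sense, so both are non-negative or both are non-positive. A run of rigid segments therefore never returns to a cell. If $\Omega$ has $q$ cells, the path has at most $2q+1$ segments. ∎

### 3.3 Hyperboxes with Lipschitz Constants

Let $\operatorname{Lip}(f,X)$ be the Lipschitz constant of $f$ over $X$ with respect to $\|\cdot\|_\infty$. It is the largest of the numbers $c_f(X,s)$ for $s\in\{\pm1\}^n$. For $n\ge3$, Theorem 4.6 will show that these numbers cannot always be preserved individually, together with the hyperbox enclosures. Their maximum can be.

**Theorem 3.5.** *Let $D=\{\pm e_1,\dots,\pm e_n\}$. For every Lipschitz $f$ and finite set $\mathcal X$ of boxes, some ReLU network $N$ satisfies both (1) and $\operatorname{Lip}(N,X)\le\operatorname{Lip}(f,X)$ for all $X\in\mathcal X$.*

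*Proof.* Identify a cell with $[0,1]^n$, and its faces with words $\sigma\in\{0,1,*\}^n$. Let $m(\sigma)$ be the least value of $f$ at a vertex of the face $\sigma$.

For $0<r<1$, call $\sigma$ *admissible* for $(x,r)$ if $|x_i-\sigma_i|\le r$ whenever $\sigma_i\ne*$. Define

$$F(x,r):=\max_{\sigma\text{ admissible}}m(\sigma),\qquad N(x):=\int_0^1F(x,r)\,dr.$$

If $x_i=0$, then the letter $1$ is inadmissible in position $i$, and replacing $*$ by $0$ there does not decrease $m$. The case $x_i=1$ is symmetric. So the values of $N$ on a face depend only on the vertices of that face, and neighbouring cells agree. Also, $N$ is affine wherever the order of the numbers $x_i$ and $1-x_i$ is fixed.

Let $\delta=\|x-y\|_\infty$. Then $F(y,r)\le F(x,r+\delta)$ for $r<1-\delta$. Hence $N(y)-N(x)$ is at most $\delta$ times the difference between the largest and smallest vertex values of $f$. This gives the Lipschitz bound on each cell.

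Next, assume that the increments of $f$ along the edges in direction $e_i$ lie in $[a,b]$. Fix the other coordinates of $x$. For $\tau\in\{0,1,*\}$, let $F_\tau(r)$ be the maximum of $m(\sigma)$ over words with $\sigma_i=\tau$ which are admissible in the other positions.

Write $t^\pm:=\max(\pm t,0)$. The value of $m$ at a word with $\sigma_i=*$ is the smaller of its values with $\sigma_i=0$ and $\sigma_i=1$. Therefore

$$F_1-F_*\in[a^+,b^+],\qquad F_0-F_*\in[b^-,a^-],$$

and

$$F=F_*+\max\big\{(F_1-F_*)\,\mathbf 1_{r\ge1-x_i},\ (F_0-F_*)\,\mathbf 1_{r\ge x_i}\big\}.$$

Increasing $x_i$ by $\delta$ switches the first term on, and the second term off, each on a set of $r$ of measure $\delta$. If $a\ge0$, the second term vanishes. If $b\le0$, the first term vanishes. Otherwise, the gain is at most $b\delta$ and the loss is at most $|a|\delta$. In every case, the change in $N$ lies in $[a\delta,b\delta]$.

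Both bounds pass from cells to boxes by subdividing segments. ∎

For increasing vertex values, this formula reduces to the Lovász extension [10].

## 4 Lossy Templates

For $v\in D$ with $v_j\ne0$, let

$$\Pi_{v,j}\,x:=x-\frac{x_j}{v_j}\,v$$

be the projection along $v$ onto the hyperplane $x_j=0$. We call $\Pi_{e_j,j}$ the *reset* of coordinate $j$. Let $R_b$ be the product of the resets of all coordinates other than $b$, so that $R_bx=x_be_b$.

### 4.1 Spirals

A *labelled polygon*, open or closed, has rational vertices $p_0,\dots,p_m$. Its $k$-th edge $p_k-p_{k-1}$ is a positive multiple of some $v^k\in D$. This edge carries an index $j_k$ such that

$$v^k_{j_k}\ne0,\qquad v^k_{j_k}\,v^{k+1}_{j_k}\ge0.\tag{5}$$

The second condition applies whenever there is a next edge, cyclically for a closed polygon. We write $\Pi_k:=\Pi_{v^k,j_k}$.

**Definition 4.1** (Spiral). A *spiral* is a simple closed labelled polygon such that:

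(i) $M:=\Pi_m\cdots\Pi_1$ has rank one, and its trace $\lambda$ is positive and different from $1$;

(ii) $\Pi_n\cdots\Pi_2=R_b$ for some $b\ne j_1$ with $v^1_b\ne0$.

Condition (i) provides nearby parallel paths whose distance from the polygon is multiplied by $\lambda$ in each turn. Condition (ii) lets us allow, in each turn, a change of value proportional to that distance.

**Lemma 4.2** (Oscillation). *Assume that $D$ has a spiral. Then there are a Lipschitz function $f$, a finite set $\mathcal X$ of boxes and a line segment with the following property. Every Lipschitz $g$ with $E_D(g,X)\subseteq E_D(f,X)$ for all $X\in\mathcal X$ has a superlevel set with infinitely many components on that segment. In particular, $D$ is lossy.*

*Proof.* **Parallel paths.** Write $M=\lambda u_0\ell$, with a rational vector $u_0$ and a rational linear form $\ell$ satisfying $\ell(u_0)=1$. For $1\le k\le m$, put

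$$u_k:=\Pi_ku_{k-1},\qquad \ell_k:=\lambda^{-1}\ell\,\Pi_m\cdots\Pi_k,\qquad \pi_k(x):=\ell_k(x-p_k).$$

Then $u_m=\lambda u_0$, $\ell_1=\ell$, $\ell_k(v^k)=0$ and $\ell_k(u_k)=1$.

Let $H_k$ be the hyperplane through $p_k$ normal to $e_{j_k}$, with $H_0=H_m$. For $x\in H_k$, the projection $\Pi_k$ fixes $x-p_k$. Hence

$$\pi_k=\pi_{k+1}\text{ on }H_k\quad(1\le k<m),\qquad \pi_m=\pi_1/\lambda\text{ on }H_m.\tag{6}$$

For small $s>0$, let $\gamma_s$ be the polygon with vertices $p_k+su_k\in H_k$, for $0\le k\le m$. Its $k$-th edge has direction $v^k$, and $\pi_k=s$ along that edge. The path $\gamma_s$ ends where $\gamma_{\lambda s}$ begins.

By condition (ii), $\ell_2$ depends on the single coordinate $x_b$. So $\ell_1=\ell_2\Pi_1$ is a non-zero multiple of $x_b/v^1_b-x_{j_1}/v^1_{j_1}$. We can therefore write

$$\pi_1=\xi-\zeta,$$

where $\xi$ and $\zeta$ are affine functions of one coordinate each. Both vanish at the midpoint of the first edge, and both increase at unit rate along a positive multiple $w$ of $v^1$.

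**The boxes.** Call the side of $H_k$ from which edge $k$ arrives its *near* side. By (5), edge $k$ lies in the intersection $K_k$ of the closed near side of $H_k$ with the closed far side of $H_{k-1}$. This intersection has non-empty interior.

Choose a rational cubical grid whose points include all the $p_k$ and the midpoint of the first edge. Let $\mathcal X_k$ consist of the grid cubes in $K_k$ which meet edge $k$, and let $Z_k$ be their union. Then $Z_k$ is a neighbourhood of that edge relative to $K_k$. Hence it contains the $k$-th edge of $\gamma_s$ for all small $s$. Also, $Z_k\cap Z_{k+1}\subseteq H_k$, cyclically.

As the polygon is simple, a fine enough grid ensures that:

- the sets $Z_k$ of non-adjacent edges are disjoint;
- $\xi\le0$ on $Z_m\cap Z_1$;
- $\zeta\ge0$ on $Z_1\cap Z_2$.

**The function.** Let $\mu:=\min(\lambda,1/\lambda)$. Choose a sufficiently small rational $s_0>0$ and a rational $s_1\in(\mu s_0,s_0)$. Let $V$ vanish on $(-\infty,0]$, satisfy

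$$V(\mu^is_0)=0,\qquad V(\mu^is_1)=\mu^is_1\qquad(i\in\mathbb Z),$$

and be affine between consecutive such points. Then $V$ is Lipschitz, $0\le V(s)\le\max(s,0)$, and $V(s/\lambda)=V(s)/\lambda$.

Define $f:=V(\pi_k)$ on $Z_k$ for $k\ge2$. On $Z_1$, define

$$f:=V(\pi_1)+(\lambda^{-1}-1)\min\{V(\pi_1),\ \max(-\zeta,0)\}.\tag{7}$$

Formula (7) equals $V(\pi_1)/\lambda$ where $\xi\le0$, and $V(\pi_1)$ where $\zeta\ge0$. By (6), the definitions agree on overlaps. The function is Lipschitz on each of finitely many grid cubes, and hence on their union. Extend it to a Lipschitz function on $\mathbb R^n$ by McShane's theorem.

Some cube of $\mathcal X_2$ contains $p_2+su_2$ for all $0<s\le s_0$. Since $\pi_2$ depends on one coordinate, the part of this cube where $s_1\le\pi_2\le s_0$ is a box $X^*$. The function $f$ is affine on $X^*$. Put

$$\mathcal X:=\{X^*\}\cup\mathcal X_1\cup\dots\cup\mathcal X_m.$$

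**Oscillation.** Let $g$ be as in the statement. For $k\ge2$, we have $c_f(X,\pm v^k)=0$ for every $X\in\mathcal X_k$. So $g$ is constant along edges $2,\dots,m$ of $\gamma_s$, with value

$$G(s):=g(p_2+su_2).$$

On the first edge of $\gamma_s$, the function $g$ is likewise constant where $\xi<0$, and where $\zeta>0$. The remaining part, $0\le\xi\le s$, is a displacement by $sw$. By (7), the rate of change of $f$ along $w$ lies between $0$ and $1-\lambda^{-1}$ on every cube of $\mathcal X_1$. The same therefore holds for $g$.

The value of $g$ at the start of $\gamma_s$ is $G(s/\lambda)$. Thus $G(s)-G(s/\lambda)$ lies between $0$ and $s-s/\lambda$. Whether $\lambda<1$ or $\lambda>1$, we obtain

$$0\le G(s)-G(\mu s)\le s-\mu s\qquad(0<s\le s_0).\tag{8}$$

The enclosure over $X^*$ is a single point, so $g-f$ is constant there. After subtracting this constant from $g$, we have $G(s_0)=0$ and $G(s_1)=s_1$. Iterating (8) gives

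$$G(\mu^is_0)\le0,\qquad G(\mu^is_1)\ge\mu^is_1>0\qquad(i\ge0).$$

The two sequences of points interlace, so $\{s\in(0,s_0]\mid G(s)>0\}$ has infinitely many components. This is impossible if $g$ is piecewise affine. ∎

### 4.2 Existence of Spirals

**Example 4.3** (The plane). Assume that $D$ contains $(1,\alpha)$ and $(-1,\beta)$, where $\alpha,\beta>0$ and $\alpha\ne\beta$. Take the convex polygon whose eight edges are

$$(1,\alpha),\quad e_2,\quad(-1,\beta),\quad-e_1,$$

followed by their negatives. Give them the indices $2,2,1,1,2,2,1,1$. Condition (5) holds, and $\Pi_2=R_1$. The first four projections send $e_2$ to $-(\beta/\alpha)e_2$, and so do the last four. Hence this is a spiral with $\lambda=(\beta/\alpha)^2$.

In higher dimensions there is room to draw any product of projections.

**Lemma 4.4.** *Let $n\ge3$. If some product $W$ of the projections $\Pi_{v,j}$ has a diagonal entry outside $\{0,1,-1\}$, then $D$ has a spiral.*

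*Proof.* We may assume that the entry is $W_{11}$. Replacing $W$ by $WR_1W$ squares it, so we may take $\lambda:=W_{11}$ to be positive and different from $1$.

Coordinate $1$ occurs in some non-axis vector $v\in D$, for otherwise every projection would send $e_1$ to $e_1$ or to $0$. Renumber so that $v_1v_2\ne0$. Consider the products

$$A:=R_2\Pi_{v,1}R_1,\qquad B:=R_1\Pi_{v,2}R_2,\qquad C:=R_1WR_1.$$

We have $Ae_1=-(v_2/v_1)e_2$ and $Be_2=-(v_1/v_2)e_1$. Hence $CBA=\lambda R_1$.

Draw each product as an open labelled polygon, with one edge per projection, in order of application. Since a projection is unchanged when its direction is negated, the signs of the directions can be chosen successively to satisfy (5). No edge then reverses its predecessor. Taking each new edge short enough makes the polygon simple.

Translate the three arcs so that:

- the end of $A$ and the start of $B$ have the same coordinate $x_2$;
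- the end of $B$ and the start of $C$ have the same coordinate $x_1$;
- the end of $C$ and the start of $A$ have the same coordinate $x_1$.

Translations along $e_3$ then make the arcs disjoint.

Join the three pairs of ends, one pair at a time, inside the corresponding hyperplanes. Before each join, the figure drawn so far is a disjoint union of simple arcs. Its intersection with the hyperplane is a finite union of points and segments without a cycle. Such a set does not disconnect a space of dimension $n-1\ge2$.

The two end edges to be joined are axis-parallel and lie in the hyperplane, so they can be prolonged slightly into the complement of the figure. The ends can therefore be joined by a simple axis-parallel polygon with rational vertices, which meets the figure only at these ends.

Give each new edge parallel to $e_j$ the index $j$. Condition (5) holds at the new vertices, since both incident edges are axis-parallel and neither reverses the other. The new projections reset coordinates which the adjacent factor $R_1$ or $R_2$ resets anyway, so the product is unchanged.

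Number the edges starting from the edge of $A$ which carries $\Pi_{v,1}$. The resulting product $M$ is a cyclic shift of the factors of $CBA$, so its trace is $\lambda$. It contains the factor $R_2$, so its rank is one. Condition (ii) of Definition 4.1 holds with $b=2$. ∎

**Lemma 4.5.** *If all diagonal entries of all products of the projections $\Pi_{v,j}$ lie in $\{0,1,-1\}$, then $D$ is standard.*

*Proof.* For distinct $i,j$ in the support of $v\in D$, we have

$$R_j\Pi_{v,i}\,e_i=-(v_j/v_i)\,e_j.\tag{9}$$

By hypothesis, the product of the ratios $|v_j/v_i|$ around any closed walk is $1$. So there are positive rationals $d_i$ with $|v_j/v_i|=d_j/d_i$ in all such cases. Rescaling conjugates the projections by a diagonal matrix, which preserves the hypothesis. We may therefore assume that $D\subseteq\{0,1,-1\}^n$.

No product can now send $\pm e_i$ to a vector with an entry $2$. Indeed, that entry would lie in the block of $i$, and resets and the moves (9) would carry it back to $\pm2e_i$.

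Suppose that some block is not octagonal, and cannot be made diagonal by reflections. Choose a vector $v$ of largest support $S$ in this block. Then $|S|\ge3$, and after reflections $v=\mathbf 1_S$. There is a non-axis vector $w\ne\pm v$ in $D$ whose support meets $S$. We may assume that $w_a=1$ for some $a\in S$.

Below, an arrow labelled $(v,j)$ means $\Pi_{v,j}$ followed by suitable resets. For any $b\in S\setminus\{a\}$, a third element $k\in S$ gives

$$-e_k\xrightarrow{v,k}e_a+e_b.$$

It remains to produce an entry $2$ from $e_a+e_b$, for a suitable $b$.

*Case 1: $w_b=-1$ for some $b\in S$.* Then $e_a+e_b\xrightarrow{w,a}2e_b$.

Otherwise, $w$ takes only the values $0$ and $1$ on $S$. Since $v$ has largest support and $w\ne v$, there is $b\in S$ with $w_b=0$. Two cases remain.

*Case 2: $w_c=1$ for some $c\in S\setminus\{a\}$.* Then

$$e_a+e_b\xrightarrow{w,a}e_b-e_c\xrightarrow{v,c}2e_b.$$

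*Case 3: the support of $w$ meets $S$ only in $a$.* Choose $c\in S\setminus\{a,b\}$, and $d\notin S$ with $w_d\ne0$. After a reflection, $w_d=1$. Then

$$e_a+e_b\xrightarrow{w,a}e_b-e_d\xrightarrow{v,b}-e_c-e_d\xrightarrow{v,c}e_a-e_d\xrightarrow{w,d}2e_a.$$

Each case gives a contradiction. ∎

### 4.3 The Classification

**Theorem 4.6** (Classification). *A template in $\mathbb R^n$ is lossless if and only if it is standard, or $n=2$ and it is one-sided. Every other template satisfies the conclusion of Lemma 4.2.*

*Proof.* Sufficiency follows from Theorems 3.2 and 3.4. For necessity, let $D$ be any other template. Then $n\ge2$, since the only template on the line is standard.

If $n\ge3$, Lemmas 4.5 and 4.4 provide a spiral.

If $n=2$, then $D$ has slopes of both signs, and their absolute values are not all equal. Hence some positive slope and some negative slope differ in absolute value, and Example 4.3 provides a spiral.

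In both cases, Lemma 4.2 applies. ∎

A tolerance in the enclosures does not restore a bound on the size of the network.

**Corollary 4.7.** *For every lossy template there are $f$ and $\mathcal X$ with the following property. As $\varepsilon\to0$, any ReLU network with $c_N\le c_f+\varepsilon$ on $\mathcal X\times D$ has at least a constant times $\log(1/\varepsilon)$ affine pieces.*

*Proof.* Take $f$ and $\mathcal X$ from Lemma 4.2, and let $g=N$. The inequalities (8) and the equation $G(s_1)-G(s_0)=s_1$ now hold up to an error $C\varepsilon$, where $C$ depends only on the construction. Hence $G(\mu^is_1)$ exceeds both $G(\mu^is_0)$ and $G(\mu^{i+1}s_0)$ whenever

$$\mu^is_1>C(2i+2)\varepsilon.$$

Each such $i$ gives a separate breakpoint of $G$. ∎

**Remark 4.8** (Zonotopes and polytopes). On each cube, the proof of Lemma 4.2 uses the bounds in only one pair of directions $\pm v^k$. On $X^*$, it uses a singleton. All these bounds can be expressed by parallelotopes, possibly flat, which enclose the gradient of $f$. Thus, for every $n\ge2$, there are satisfiable zonotope enclosures, and hence polytope enclosures, which no ReLU network meets.

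## 5 Concluding remarks

A finer enclosure of the Clarke-gradient can express requirements which a Lipschitz function meets but no ReLU network does. Theorem 4.6 shows exactly how far hyperboxes can be refined by templates before this happens. For $n\ge2$, the full octagon template is lossless, and adding any further rational direction makes it lossy.

Our results concern the exact enclosures of the function computed by a network. They do not assert that the interval chain rule recovers these enclosures from the weights. The positive results also rely on the boxes having rational corners, as boxes obtained by bisection do. Finally, Dickson's lemma gives no explicit bound on the size of the networks in Corollary 3.3, and we have not determined their optimal size.
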